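\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{question}{Question}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sp}{\mathbb{S}^{3}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{On the Optimality of the 600-Cell\\ for Partial Sphere Coverings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How much of the unit sphere in $\R^4$ can be covered by $N$ caps of a prescribed radius? For every $N\ge120$ and every radius, we prove that the covered proportion is at most its value in the corresponding regular spherical tetrahedron. This extends the moment theorem of L.~Fejes T\'oth from $\mathbb S^2$ to $\Sp$ in the range $N\ge 120$. For $N=120$ the bound is attained, at all radii simultaneously, by the vertices of the regular 600-cell. It follows that the regular 120-cell has the least surface area among convex 4-polytopes of given volume with at most 120 facets, and that the 600-cell has the greatest mean width among polytopes in the unit ball with at most 120 vertices. We also obtain the tetrahedral bound for the Erd\H{o}s--Few--Rogers problem in $\R^3$ at every density.
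\end{abstract}

\section{Introduction and Main Results}

We consider the following problem.

\begin{question}\label{Q}
Where should $N$ caps of angular radius $r$ be placed on $\mathbb S^{d-1}$ so that their union has the largest possible measure?
\end{question}

The Euclidean version goes back to Erd\H{o}s, Few and Rogers \cite{EFR}. Hoehner and Kur \cite{HK} studied caps of measure $1/N$ arranged in antipodal pairs. They proved that the optimal proportion $V_N(d)$ tends to the random value $1-e^{-1}$ when $d,N\to\infty$ and $\ln N=o(\sqrt d)$, and they asked whether antipodality can be dispensed with. Here we look for exact answers in a fixed dimension, with no symmetry assumed.

Few exact answers are known. On $\mathbb S^2$, the moment theorem of L.~Fejes T\'oth \cite{FT53,FT64} compares any arrangement with three caps at the vertices of an equilateral triangle. It settles Question~\ref{Q} for $N=4,6,12$ and all $r$, and its proof rests on Euler's formula. For $N=d+1$, the optimality of the regular simplex was established only recently, by Mulgund \cite{M1,M2} in Gaussian space and in \cite{Cap} on the sphere.

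In higher dimensions, comparisons with a regular simplex are classical at the two ends of the range of radii. They are due to Rogers \cite{Rogers} and B\"or\"oczky \cite{Bor} for packings, and to Coxeter, Few and Rogers \cite{CFR} for Euclidean coverings. In particular, the 120 vertices of the 600-cell give the best packing of 120 caps on $\Sp$, and the only one \cite{Bor,BD}. They also minimize all completely monotonic pair energies, by a theorem of Cohn and Kumar \cite{CK}. The measure of a union is not a pair energy, however. As far as we know, the corresponding covering and isoperimetric properties of the 600-cell and the 120-cell, which belong to Fejes T\'oth's program on regular figures \cite{FT64}, have remained unproved.

Let $\sigma$ be the uniform probability measure on $\Sp$. Let $T_\ell\subset\Sp$ be a regular tetrahedron of edge length $\ell$, and let $\Omega_\ell$ be the sum of its four solid angles. For $N\ge120$, define $\ell_N\in(0,\pi/5]$ by
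\begin{equation}\label{eq:ell}
N\,\sigma(T_{\ell_N})=\frac{\Omega_{\ell_N}}{4\pi}.
\end{equation}
This is the relation that a tiling of $\Sp$ by regular tetrahedra with $N$ vertices would satisfy. Let $s_N(r)$ be the proportion of $T_{\ell_N}$ lying within distance $r$ of its vertices, and let $r_N$ be the circumradius of $T_{\ell_N}$. Our main result is the following.

\begin{theorem}\label{main}
Let $N\ge120$ and $0<r<\pi$. Any $N$ caps $C_1,\dots,C_N\subset\Sp$ of angular radius $r$ satisfy
\begin{equation}\label{eq:main}
\sigma\Big(\bigcup_{i=1}^N C_i\Big)\le s_N(r).
\end{equation}
For $N=120$, equality holds for every $r$ when the centers are the vertices of a regular 600-cell. If moreover $\pi/10<r<r_{120}$, then there is no other case of equality.
\end{theorem}

The interval $(\pi/10,r_{120})$, from $18^\circ$ to about $22.24^\circ$, runs from the packing radius of the 600-cell to its covering radius. It contains the radius of a cap of measure $1/120$. Since the 600-cell is antipodal, we obtain
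\begin{equation}\label{eq:V}
V_{120}(4)=0.936\ldots,
\end{equation}
and no non-antipodal arrangement does as well.

Because the same configuration is optimal for every radius, we may integrate over $r$.

\begin{corollary}\label{cor:moment}
Let $f$ be nondecreasing on $[0,\pi]$. Among all sets $Z\subset\Sp$ of at most 120 points, the vertex set of the 600-cell minimizes $\int f(\dist(z,Z))\,d\sigma(z)$. If $f$ is finite and strictly increasing on $[0,r_{120}]$, the minimizer is unique up to isometry.
\end{corollary}

The next statement includes the four-dimensional counterpart of the isoperimetric property of the regular dodecahedron \cite{FT53}.

\begin{corollary}\label{cor:poly}
The following hold for convex polytopes in $\R^4$. In each case the extremal polytope is unique up to isometry.
\begin{enumerate}
\item Among those of given volume with at most 120 facets, the regular 120-cell has the least surface area.
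\item Among those with at most 120 facets that contain the unit ball, the circumscribed regular 120-cell has the least volume.
\item Among those with at most 120 vertices that lie in the unit ball, the inscribed regular 600-cell has the greatest mean width.
\end{enumerate}
\end{corollary}

Letting $N\to\infty$ gives a bound for the original problem of \cite{EFR} in three dimensions. It interpolates between the bounds of Rogers and of Coxeter, Few and Rogers. Place equal balls at the vertices of a regular Euclidean tetrahedron. Choose their radius so that the four sectors determined by the solid angles have $\delta$ times the volume of the tetrahedron, and let $s(\delta)$ be the proportion of the tetrahedron that the balls cover.

\begin{corollary}\label{cor:EFR}
An arrangement of equal balls in $\R^3$ with density $\delta$ covers a proportion at most $s(\delta)$ of space. In particular, at density one it covers less than $0.938$.
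\end{corollary}

\begin{remark}
Equation \eqref{eq:ell} has exactly one solution in $(0,\pi/5]$. If $\theta$ is the dihedral angle of $T_\ell$, then $\Omega_\ell=4(3\theta-\pi)$, and Schl\"afli's formula gives $d\vol(T_\ell)=3\ell\,d\theta$. Since $\vol(T_\ell)\le(3\theta-\pi)\ell^3/3<(3\theta-\pi)\ell$, the ratio $\Omega_\ell/(4\pi\sigma(T_\ell))$ is strictly decreasing. It tends to infinity as $\ell\to0$, and it equals 120 at $\ell=\pi/5$.
\end{remark}

\subsection{Notation and Definitions}

We put $K=1-\cos\ell_N$, so that $0<K\le1/5$. For $0\le x<1/K$, let
\[
\omega(x)=(1-Kx)^{-1/2},\qquad k(x)=\frac{\omega'(x)}{\omega(x)}=\frac K2\,\omega(x)^2,\qquad v(x)=\int_0^x\sqrt u\,\omega(u)\,du .
\]
Then $k'=2k^2$, and
\begin{equation}\label{eq:k}
k(x)\le\tfrac2{17},\qquad xk(x)\le\tfrac3{34}\qquad(x\le\tfrac34).
\end{equation}
An angular distance $r<\pi/2$ is recorded by the variable $x=K^{-1}\sin^2r$. A cap of that radius has measure $K^{3/2}v(x)/\pi$.

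Let $\tau$ be a nondegenerate Euclidean simplex with $m\in\{2,3,4\}$ vertices $z_1,\dots,z_m$. We write $R=R(\tau)$ for the \emph{square} of its circumradius, and $e=e(\tau)$ for the mean over its edges of the numbers $e_{ij}=\|z_i-z_j\|^2/2$. Let $w_1,\dots,w_m$ be the barycentric coordinates of its circumcenter, which may be negative. Let $\tau_j$ be the facet opposite $z_j$. For $m\ge3$ and a function $\varphi(x,e)$, set
\[
\overline\varphi(x,\tau)=\sum_{j=1}^m w_j\,\varphi(x,e(\tau_j)).
\]
A prime on such a function denotes the derivative in $x$.

With the origin at the circumcenter, $e_{ij}=R-\langle z_i,z_j\rangle$. Hence $\sum_jw_je_{ij}=R$ for every $i$, and $\sum_{i,j}e_{ij}=m^2R-\|\sum_i z_i\|^2$. This gives
\begin{align}
&R=e/2 &&\text{for a segment},\notag\\
&\Delta:=R-\tfrac23e\ge0,\qquad \textstyle\sum_jw_je(\tau_j)=e-3\Delta &&\text{for a triangle},\label{eq:tri}\\
&\textstyle\sum_jw_je(\tau_j)=2e-\tfrac43R\le\tfrac43R&&\text{for a tetrahedron}.\label{eq:tet}
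\end{align}
The regular simplices with $e=1$ will be called \emph{standard}. They have $R=\frac12,\frac23,\frac34$ for $m=2,3,4$.

\subsection{Proof Outline}

We transfer the uncovered volume from the Voronoi cells to their two-dimensional faces, then to their edges, and finally to their vertices, where its sign can be read off.

Let $u_1,\dots,u_M\in\Sp$ lie in no closed hemisphere. Suppose that any four are linearly independent and that no five lie in an affine hyperplane. Then
\[
\mathcal P=\{y\in\R^4:\ \langle y,u_i\rangle\le1\text{ for all }i\}
\]
is a simple polytope, and its facets project radially onto the Voronoi cells. Let $\mathcal P_I$ be the face on which the constraints indexed by $I$ are tight. Sums over $I$ will run over the nonempty faces. Let $o_I$ be the point of the affine hull of $\mathcal P_I$ nearest the origin, let $\Gamma_I$ be the Gram matrix of $(u_i)_{i\in I}$, and let $\tau_I$ be the simplex with vertices $u_i/\sqrt K$, $i\in I$. On $\mathcal P_I$ we use the variable and the measure
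\[
x=\frac{1-\|y\|^{-2}}K,\qquad d\mu_I=\|o_I\|^2\sqrt{\det\Gamma_I}\;\|y\|^{|I|-6}\,d\vol_{4-|I|}(y).
\]
Thus $x$ records the distance from $y/\|y\|$ to the nearest center, and $\|y\|=\omega(x)$. Under $d\mu_I$, the symbols $R$, $e$ and $\overline\varphi$ refer to $\tau_I$.

Given $x_0\in(\frac12,\frac34)$ and real numbers $p,\alpha$, put
\begin{equation}\label{eq:Phi}
\Phi(x)=p-\alpha v(x)+\big(v(x)-v(x_0)\big)_+,\qquad g(x)=\omega(x)\,x^{-3/2}\,\Phi(x).
\end{equation}
Call $\varphi(x,e)$ \emph{admissible} if, for each $e$, it is locally Lipschitz in $x\in(0,1/K)$, apart from a possible downward jump at $x=\frac34$.

\begin{lemma}\label{lem:flux}
Let $U\subset\Sp$ be the set left uncovered by the caps centered at the $u_i$ whose radius corresponds to $x_0$. Then
\begin{equation}\label{eq:flux0}
\sigma(U)-\alpha+\frac{K^{3/2}p}{\pi}\,M=\frac1{4\pi^2}\sum_{|I|=2}\int g\,d\mu_I .
\end{equation}
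Moreover, for $m=2,3$ and every admissible $\varphi$,
\begin{equation}\label{eq:flux}
\sum_{|I|=m}\int\big[(4-m)\varphi+2(x-R)\varphi'\big]\,d\mu_I\ \ge\sum_{|I|=m+1}\int\omega\,\overline\varphi\,d\mu_I,
\end{equation}
with equality if there is no jump.
\end{lemma}

The main work is to find test functions that link these formulas together.

\begin{lemma}\label{lem:cert}
Let $0<K\le\frac15$ and $\frac12<x_0<\frac34$. There are $p\in(0,v(x_0))$, $\alpha\in(0,1)$ and admissible $\varphi_1,\varphi_2$ such that, for $0<x<1/K$ and wherever the derivatives exist,
\begin{enumerate}
\item[\rm(a)] $2\varphi_1+2(x-R)\varphi_1'\le g$ for every segment with $R\le x$;
\item[\rm(b)] $\varphi_2+2(x-R)\varphi_2'\le\omega\,\overline\varphi_1$ for every triangle with $R\le x$;
\item[\rm(c)] $0\le\overline\varphi_2$ for every tetrahedron with $R=x$.
\end{enumerate}
Equality holds in all three for standard simplices when $x\le\frac34$. For $x<\frac12$, the two sides of {\rm(a)} differ by $(e-1)^2$ times a positive continuous function of $x$.
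\end{lemma}

The weights $w_j$ of a nearly flat tetrahedron are unbounded and of both signs. We therefore take $\varphi_2$ to be \emph{affine} in $e$, so that \eqref{eq:tet} evaluates $\overline\varphi_2$ regardless of the shape. The requirement of equality then dictates the values and the slopes of the test functions on the standard simplices, as well as $p$ and $\alpha$. The resulting inequalities are deduced from one convexity estimate, Lemma~\ref{lem:master}. Obtuse triangles require an additional quadratic term in $\varphi_1$, and deep holes require a separate continuation beyond $x=\frac34$.

The recursion over faces by the divergence theorem is a standard device for integrating over polytopes; see Lasserre \cite{Las}. It is a signed form of the orthoscheme dissections in \cite{Rogers,Bor}. The use of the mean squared edge length comes from \cite{CFR}.

\section{Discussion}

\paragraph{On Pair Energies:}
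For radii slightly above $\pi/10$, the caps of the 600-cell overlap only in pairs, so the covered measure is the total measure minus a pair energy. For a general arrangement, that expression is only a \emph{lower} bound for the covered measure. Thus even a sharp energy estimate does not give \eqref{eq:main}. Lemma~\ref{lem:flux} counts a pair of centers only on their common Voronoi face, so multiple overlaps need no separate treatment.

\paragraph{On the Threshold $N\ge120$:}
This hypothesis enters only through $K\le\frac15$, which makes the curvature terms small enough to be absorbed. We do not prove \eqref{eq:main} for smaller $N$, and in particular we do not treat the cross-polytope, $N=8$. We do not claim that the bound is attained for $N>120$ at radii between $\ell_N/2$ and $r_N$.

\paragraph{On Higher Dimensions:}
The proof of Lemma~\ref{lem:flux} works in every dimension, but that of Lemma~\ref{lem:cert} uses numerical features of dimension three. We have no proof of the analogue of Theorem~\ref{main} on $\mathbb S^{d-1}$ for $d\ge5$.

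\section{Proof of Theorem \ref{main}}

\begin{proof}[Proof of Lemma \ref{lem:flux}]
Write $\kappa_I=\|o_I\|^2$. The circumcenter of the points $u_i$, $i\in I$, is $o_I/\kappa_I$. Hence $o_I=\kappa_I\sum_i w_iu_i$ and $KR=1-1/\kappa_I$. Let $|I|=m$. On $\mathcal P_I$, consider the tangent vector field
\begin{equation}\label{eq:field}
(y-o_I)\,\|y\|^{m-4}\,\varphi(x,e(\tau_I)).
\end{equation}
Since $\|y-o_I\|^2=\|y\|^2-\kappa_I=K\kappa_I\|y\|^2(x-R)$, its divergence is
\[
\kappa_I\|y\|^{m-6}\big[(4-m)\varphi+2(x-R)\varphi'\big].
\]
A downward jump of $\varphi$ adds a nonpositive singular part.

Let $I'=I\cup\{j\}$, and let $u_j^\perp$ be the component of $u_j$ orthogonal to $(u_i)_{i\in I}$. It is an outer normal of the facet $\mathcal P_{I'}$ of $\mathcal P_I$. We have $o_{I'}-o_I=\kappa_{I'}w_ju_j^\perp$, where $w_j$ refers to $\tau_{I'}$. So the normal component of $y-o_I$ on this facet is $\kappa_{I'}w_j\sqrt{\det\Gamma_{I'}/\det\Gamma_I}$. Applying the divergence theorem, multiplying by $\sqrt{\det\Gamma_I}$ and summing over $I$ gives \eqref{eq:flux}.

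For \eqref{eq:flux0}, do the same with $m=1$, $R=0$ and $\varphi=x^{-3/2}\Phi$, after removing a small ball around each $u_i$. The flux out of each such ball tends to $4\pi K^{3/2}p$. The divergence equals $2(\mathbf 1_{x>x_0}-\alpha)\|y\|^{-4}$, and $\|y\|^{-4}d\vol_3$ projects to $2\pi^2\,d\sigma$.
\end{proof}

We now deduce the theorem from Lemma~\ref{lem:cert}. If $r\le\ell_N/2$, then $s_N(r)$ is $N$ times the measure of a cap. If $r\ge r_N$, then $s_N(r)=1$. In both cases \eqref{eq:main} is trivial. In the remaining range, $x_0=K^{-1}\sin^2r$ lies in $(\frac12,\frac34)$. Take $p,\alpha,\varphi_1,\varphi_2$ from Lemma~\ref{lem:cert} and put $c=K^{3/2}p/\pi$. This number is positive and smaller than the measure of a cap. We claim that every finite set of $M$ centers satisfies
\begin{equation}\label{eq:lagr}
\sigma(U)-\alpha+cM\ge0 .
\end{equation}

Adding a cap disjoint from all the others decreases the left side. We may therefore assume that every point of $\Sp$ is within distance $2r<\pi/2$ of a center. By continuity, we may also assume general position. Then (a), (b), (c) and \eqref{eq:flux} give
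\begin{equation}\label{eq:chain}
\sum_{|I|=2}\int g\,d\mu_I\ \ge\sum_{|I|=3}\int\omega\,\overline\varphi_1\,d\mu_I\ \ge\sum_{|I|=4}\int\omega\,\overline\varphi_2\,d\mu_I\ \ge0,
\end{equation}
and \eqref{eq:flux0} yields \eqref{eq:lagr}.

Next, let $u_1,\dots,u_4$ be the vertices of $T=T_{\ell_N}$. We repeat the computation with each face $\mathcal P_I$ replaced by its intersection with the cone $\{\sum_i a_iu_i:a_i\ge0\}$. On this intersection, the coefficients $a_i$ with $i\in I$ are the largest ones, so it meets only the walls $a_j=0$ with $j\notin I$. These walls contain $o_I$, and so the field \eqref{eq:field} has no flux through them. Every $\tau_I$ is now standard and $x\le\frac34$. Hence \eqref{eq:chain} holds with equality throughout, and \eqref{eq:flux0} becomes
\[
(1-s_N(r)-\alpha)\,\sigma(T)+c\,\frac{\Omega_{\ell_N}}{4\pi}=0 .
\]
By \eqref{eq:ell}, this says $\alpha-cN=1-s_N(r)$. Together with \eqref{eq:lagr}, it proves \eqref{eq:main}.

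For $N=120$, the sphere is tiled by 600 copies of $T_{\pi/5}$. The tiling is invariant under reflection in the faces of its cells, so every point of a cell has a nearest vertex in that cell. Thus the 600-cell gives equality.

Conversely, suppose that equality holds with $N=120$ and $\pi/10<r<r_{120}$. The centers are distinct because $c>0$. Suppose a closest pair is at distance less than $\pi/5$. Its midpoint is strictly closer to these two centers than to any other, including those added above. A neighborhood of the midpoint in the bisector therefore belongs to their common Voronoi face, and there $x<\frac12$ and $e<1$. By the last assertion of Lemma~\ref{lem:cert}, the first inequality in \eqref{eq:chain} has a gap that stays bounded below under small perturbations. This contradicts equality. So all mutual distances are at least $\pi/5$. By Boyvalenkov and Danev \cite{BD}, the only such set of 120 points on $\Sp$ is the vertex set of a 600-cell. \qed

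\subsection{Two Technical Lemmas}

Throughout, $t=x-\frac12$ and $g_0=g(\frac12)$. Define
\[
G(x)=\int_{1/2}^xg,\qquad b(x)=\frac{G(x)-tg_0}{t^2}=\int_0^1(1-s)\,g'(\tfrac12+st)\,ds,
\]
\begin{equation}\label{eq:AB}
B_1=\frac{\omega b}4,\qquad A_1=\frac{\omega G}{2t}=\frac{\omega g_0}2+2tB_1 .
\end{equation}

\begin{lemma}\label{lem:mult}
There is a unique pair $(p,\alpha)$ such that, with $X=\frac23+\frac{s^2}{12}$,
\begin{equation}\label{eq:cond}
\int_0^1A_1(X)\,ds=0,\qquad\int_0^1\big[XA_1'(X)+B_1(X)\big]\,ds=0 .
\end{equation}
For this pair, $g_0>0$, $0<\alpha<1$, $\Phi(x_0)<0$ and $0<p<v(x_0)$.
\end{lemma}

\begin{proof}
Give $s\in[0,1]$ the probability density proportional to $\omega(X)/(X-\frac12)$, which is decreasing in $s$. Let $F$ be the distribution function of $X$. We have $xA_1'+B_1=\frac\omega{2t}[xg-\frac12g_0+(xk-1)G]$. Hence \eqref{eq:cond} is equivalent to
\begin{equation}\label{eq:cond2}
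\E\,G(X)=\int_{1/2}^{3/4}g\,(1-F)=0,\qquad g_0=\int_{1/2}^{3/4}g\,W,
\end{equation}
where
\[
W(u)=2uF'(u)+2\,\E\big[(Xk(X)-\E Xk(X))\mathbf 1_{X>u}\big].
\]
The function $W$ vanishes for $u<\frac23$, and its second term lies in $[0,\frac3{17}]$. Since $\frac23\le\E X\le\frac{25}{36}$, we get $\frac43\le\int W<\frac32$. The density of $s$ is decreasing, so $F'/(1-F)\ge6/(s(1-s))\ge24$. Thus
\begin{equation}\label{eq:32}
W\ge32(1-F)\quad\text{on }(\tfrac23,\tfrac34).
\end{equation}

We claim that a convex function $\Phi$ of $v$ satisfying \eqref{eq:cond2} and $\Phi(\frac12)\le0$ vanishes on $[\frac12,\frac34]$. Let $\hat g,\hat G$ be the functions $g,G$ built from $v-v(\frac12)$ in place of $\Phi$. Then $g=\psi\hat g$ with $\psi$ nondecreasing on $(\frac12,\frac34]$. On this interval, $\omega x^{-3/2}$ decreases and $v'$ varies by a factor less than $\frac32$, so $\hat G\ge t\hat g/3$. As $x/t\le4$ for $x\ge\frac23$,
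\[
a:=\frac{\int\hat gW}{\int\hat g(1-F)}\le\frac{2\,\E X\hat g(X)}{\E\hat G(X)}+\frac3{17}<32 .
\]
By \eqref{eq:cond2},
\[
g_0=\int_{1/2}^{3/4}\big(\psi-\psi(\tfrac23)\big)\,\hat g\,\big(W-a(1-F)\big).
\]
The last factor is negative before $\frac23$, and positive after it by \eqref{eq:32}. Since $g_0\le0$, the function $\psi$ is constant. The first equation in \eqref{eq:cond2} makes it zero, proving the claim.

Applied to affine functions of $v$ and their negatives, the claim shows that the linear system \eqref{eq:cond} for $(p,\alpha)$ is nonsingular. Applied to \eqref{eq:Phi}, it gives $g_0>0$. By \eqref{eq:cond2}, $\Phi$ takes a negative value on $[\frac12,\frac34]$, so $\alpha>0$.

If $\alpha\ge1$, then $\Phi$ is nonincreasing. On $[\frac23,\frac34]$ we would then have $g\le(\frac34)^{3/2}(\frac{27}{26})^{1/2}g_0<\frac23g_0$, contradicting $g_0=\int gW$. So $\alpha<1$, and $\Phi(x_0)=\min\Phi<0$. Finally, $p>\Phi(\frac12)>0$ and $p<\alpha v(x_0)$.
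\end{proof}

From now on, $(p,\alpha)$ is this pair.

\begin{lemma}\label{lem:master}
On $(0,\frac34]$ we have $b'\ge0$, with strict inequality for $x<x_0$. Moreover,
\begin{equation}\label{eq:master}
8B_1'+3tB_1''\ge0\qquad(0<x\le\tfrac34,\ x\ne x_0).
\end{equation}
\end{lemma}

\begin{proof}
We first study the two smooth pieces of $g$. Let $f=\omega x^{-3/2}\big(a_0-a(v-v(\frac12))\big)$ with $a_0,a>0$. Then
\[
f'=-\frac{a\omega^2}x-\Big(\frac3{2x}-k\Big)f,\qquad f''+\frac5{2x}f'=-k\Big[\frac{3a\omega^2}x+\Big(\frac1{2x}-3k\Big)f\Big].
\]
On $(0,\frac34]$ we have $f\ge-\frac23(1-(\frac23)^{3/2})a\omega^2\ge-0.304\,a\omega^2$. Hence $-f'\ge0.544\,a\omega^2/x$. Considering separately $f\ge0$ and $f<0$, we see that the bracket lies in $[0,5.52|f'|]$. By \eqref{eq:k},
\begin{equation}\label{eq:ratio}
\frac2x\le-\frac{f''}{f'}\le\frac5{2x}.
\end{equation}
By Lemma~\ref{lem:mult}, $g=\max(g_-,g_+)$, where both $g_-$ and $-g_+$ have this form. Thus $g$ is decreasing and convex before $x_0$, it is increasing and concave after $x_0$, and both $g_\pm$ satisfy \eqref{eq:ratio} on $(0,\frac34]$. In particular, $b'=\int_0^1s(1-s)g''(\frac12+st)\,ds>0$ for $x<x_0$.

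Inequality \eqref{eq:master} is equivalent to
\begin{equation}\label{eq:master2}
8b'+3tb''+6kt\,b'+(8k+9k^2t)\,b\ge0,
\end{equation}
and $0\le8k+9k^2t\le1$ by \eqref{eq:k}.

For $x<x_0$, we have $8b'+3tb''=\int_0^1s(2+s)g''(\frac12+st)\,ds$. So the left side of \eqref{eq:master2} is at least
\[
\int_0^1\Big[s\big(2+s+6kt(1-s)\big)g''-(1-s)|g'|\Big](\tfrac12+st)\,ds .
\]
If $t\le0$, then $6kt\ge-1$, $g''\ge4|g'|$, and $|g'(\frac12+st)|$ is nondecreasing in $s$. So the integral is positive. If $t>0$, then \eqref{eq:ratio} gives $\frac13|g'(\frac12)|\le|g'|\le|g'(\frac12)|$ and $g''\ge\frac83|g'|$. The integral is then at least $(\frac{32}{27}-\frac12)|g'(\frac12)|$.

For $x>x_0$, put
\[
Y=t^2(8b'+3tb'')=3tg'-4g+2g_0+2G/t,\qquad D=g_0-g(x_0)>0 .
\]
It suffices to prove $Y\ge D/4$. Indeed, $t^{8/3}b'$ is then increasing, so $b'\ge0$. Also $t^2b\ge-tD\ge-D/4$, and \eqref{eq:master2} follows.

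The function $Y$ is nonincreasing on $(x_0,\frac34]$. To see this, note that $g'$ is nondecreasing up to and across $x_0$, so
\[
Y'=3tg''(x)-t^{-2}\int_{1/2}^x(u-\tfrac12)^2\,dg'(u)\le-3t|g''(x)|+\frac t3\sup_{(x_0,x]}|g''| .
\]
By \eqref{eq:ratio}, the supremum is at most $\frac54(\frac32)^{7/2}|g''(x)|<9|g''(x)|$.

It remains to consider $x=\frac34$. Rescale $g$ so that $g'(\frac34)=1$, and write $g_1=g(\frac34)$. Then
\[
Y(\tfrac34)-\tfrac14D=\tfrac34-4g_1+\tfrac74g_0+8G(\tfrac34)+\tfrac14g(x_0).
\]
By \eqref{eq:ratio}, $g\ge g_+\ge g_1-\chi$, where $\chi(u)=\frac12\big((\frac3{4u})^{3/2}-1\big)$. The function $\chi$ is convex and decreasing, with $\chi(\frac12)<0.42$ and $\chi(\frac23)<0.1$. Hence $g(x_0)\ge g_1-0.42$, and $g\ge g_1-0.1$ on $[\frac23,\frac34]$. The first equation in \eqref{eq:cond2} shows that $g_1$ is at most the mean of $\chi$ on $[\frac12,\frac23]$, so $g_1\le0.26$. It also gives $G(\frac34)=\int_{2/3}^{3/4}gF$.

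If $g_1\ge0.1$, then $G(\frac34)\ge0$ and $g_0=\int gW\ge\frac43(g_1-0.1)$. So $Y(\frac34)-\frac14D\ge0.41-\frac{17}{12}g_1>0$. If $g_1<0.1$, we use $g_0>0$ and $8G(\frac34)\ge\frac23(g_1-0.1)$ to get $Y(\frac34)-\frac14D\ge0.57-\frac{37}{12}g_1>0$.
\end{proof}

By \eqref{eq:master}, $|t|^{8/3}B_1'$ is nonincreasing for $t<0$ and nondecreasing for $t>0$. It vanishes at $t=0$. Together with \eqref{eq:AB} and $g_0>0$, this gives, on $(0,\frac34]$,
\begin{equation}\label{eq:conseq}
B_1'\ge0,\qquad A_1'\ge2B_1+2tB_1',\qquad A_1''\ge4B_1'+2tB_1''\ge-\tfrac43B_1' .
\end{equation}

\subsection{Proof of Lemma \ref{lem:cert}}

Since $B_1$ is nondecreasing and $g_0>0$, the first equation in \eqref{eq:cond} forces $B_1(\frac23)<0$. The inequalities (a)--(c) are homogeneous in $(g,\varphi_1,\varphi_2)$, so we normalize $B_1(\frac23)=-1$. Put $h=x-\frac23$. On $[\frac23,\frac34]$, let
\[
j=B_1+1\ge0,\qquad J=j(\tfrac34).
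\]
As $t^{8/3}j'$ is nondecreasing,
\begin{equation}\label{eq:jj}
j(x)\le j'(x)\int_{2/3}^x\Big(\frac{t}{u-1/2}\Big)^3du\le\frac5{32}\,j'(x).
\end{equation}
We regard $dj$ as a positive measure in the variable $s$, through $X=\frac23+\frac{s^2}{12}$. Insert the bound for $A_1'$ from \eqref{eq:conseq} into the second equation of \eqref{eq:cond}. Fubini's theorem gives
\begin{equation}\label{eq:N}
\int\Big(\frac{43}{18}+\frac4{3s}-\frac{3s}2+\frac{s^3}{36}\Big)\,dj\le\frac{43}{18}.
\end{equation}
The integrand decreases to $\frac94$ at $s=1$. Hence $J\le\frac{86}{81}<1.07$.

\paragraph{Step 1: The test functions for $x\le\frac34$, and (c).}
For $x\ge\frac23$, put $x_s=\frac23+s^2h$ and
\[
A_2(x)=\int_0^1A_1(x_s)\,ds,\qquad B_2(x)=\int_0^1\Big[B_1(x_s)+\tfrac23(1-s^2)A_1'(x_s)\Big]ds,\qquad C(x)=\frac{j(x)}{2x}.
\]
Integration by parts gives
\begin{equation}\label{eq:ode}
A_2+2hA_2'=A_1,\qquad B_2+2hB_2'=B_1+\tfrac43A_2' .
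\end{equation}
For $x<\frac23$, extend $A_2$ by its tangent line at $\frac23$, extend $B_2$ as a constant, and put $C=0$. With $\zeta=e-1$, define
\[
\omega\varphi_1=A_1+B_1\zeta+C\zeta^2,\qquad\varphi_2=A_2+B_2\zeta .
\]
By \eqref{eq:conseq}, for $x>\frac23$,
\begin{align}
B_2'&=\int_0^1s^2\big[B_1'+\tfrac23(1-s^2)A_1''\big](x_s)\,ds\ge\frac19\int_0^1s^2B_1'(x_s)\,ds\ge0,\label{eq:B2}\\
A_2''+\tfrac43B_2'&=\frac43\int_0^1s^2\big[B_1'+(\tfrac23+\tfrac{s^2}{12})A_1''\big](x_s)\,ds\ge0 .\label{eq:A2}
\end{align}
Both left sides vanish for $x<\frac23$. Set $\beta=-B_2(\frac34)$ and $\lambda=B_2'(\frac34)\ge0$. Conditions \eqref{eq:cond} say that $A_2(\frac34)=0$ and $A_2'(\frac34)=\frac43\beta$. By \eqref{eq:ode},
\begin{equation}\label{eq:data}
A_1(\tfrac34)=\tfrac29\beta,\qquad\lambda=6(J-1)+\tfrac{50}3\beta .
\end{equation}
Now write $\beta=\frac92\int_0^1[A_1(\frac34)-A_1(X)]\,ds$ and use \eqref{eq:AB}. This gives
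\begin{equation}\label{eq:beta}
\beta=\eta-\frac12+\int\Big(\frac12+\frac{3s}2+\frac{s^3}4\Big)dj,\qquad\eta=\frac92\int_0^1\big(\omega(\tfrac34)-\omega(X)\big)\frac{g_0}2\,ds .
\end{equation}
We have $\omega(\frac34)<1.01\,\omega(\frac23)$ and $\int_0^1\frac12\omega(X)g_0\,ds=\int_0^1(2X-1)(1-j)\,ds\le\frac7{18}$. So $0\le\eta<0.02$. Combining \eqref{eq:N} with twice \eqref{eq:beta}, and using $\frac4{3s}+\frac{3s}2\ge2\sqrt2$, gives the lower bound in
\begin{equation}\label{eq:betaJ}
3.1J-1.7\le\beta\le2.25J-0.48 .
\end{equation}
The upper bound is immediate from \eqref{eq:beta}. If $\beta\le0$, then \eqref{eq:data} gives $J\ge1$, contradicting \eqref{eq:betaJ}. Thus $\beta>0$, and $B_2<0$ on $(0,\frac34]$.

By \eqref{eq:tet}, a tetrahedron with $R=x$ has $\overline\varphi_2\ge A_2+B_2(\frac43x-1)$. The right side vanishes at $\frac34$. Its derivative is $(A_2'+\frac43B_2)+B_2'(\frac43x-1)$. Here the first term is nondecreasing and vanishes at $\frac34$, and the second is nonpositive. This proves (c) for $x\le\frac34$.

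\paragraph{Step 2: Inequality (a) for $x\le\frac34$.}
Since $x-R=t-\zeta/2$,
\[
2(x-R)\frac{A_1+B_1\zeta}\omega=G-\frac{g_0\zeta}2-\frac{b\zeta^2}4 .
\]
Differentiating, we find
\[
g-2\varphi_1-2(x-R)\varphi_1'=\zeta^2\Big[\frac{b'}4-\frac{2C}\omega-2(x-R)\Big(\frac C\omega\Big)'\Big].
\]
For $x<\frac23$, the bracket is $b'/4$, and Lemma~\ref{lem:master} applies. This also proves the last assertion of Lemma~\ref{lem:cert}. For $x>\frac23$, we have $b'/4=((j-1)/\omega)'$, and the bracket is affine in $R\in[0,x]$. At $R=0$ it equals $k/\omega>0$. At $R=x$ it equals $(j'+k(1-j)-j/x)/\omega$, which is nonnegative by \eqref{eq:jj}.

\paragraph{Step 3: Inequality (b) for $x\le\frac34$.}
Let $E$ be the right side of (b) minus the left side. For $x<\frac23$, we use \eqref{eq:tri}, \eqref{eq:ode} at $\frac23$, and $A_2'(\frac23)=\frac13A_1'(\frac23)$ to get
\[
E=\int_x^{2/3}\big[(u-x)A_1''(u)+(1-e)B_1'(u)\big]\,du+\Delta\big(\tfrac23A_1'(\tfrac23)-3B_1(x)\big).
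\]
Here $1-e\ge1-\frac32x\ge\frac32(u-x)$, $A_1'(\frac23)\ge-2$ and $B_1(x)\le-1$. So $E\ge0$ by \eqref{eq:conseq}.

For $x>\frac23$, put $\xi=\frac32R-1=\zeta+\frac32\Delta$ and $S=\sum_iw_i(e(\tau_i)-1)^2$. Then \eqref{eq:tri} and \eqref{eq:ode} give
\begin{equation}\label{eq:E}
E=\Delta(2A_2'-3B_1)+\tfrac43B_2'\,\xi\big(\xi-\tfrac32\Delta\big)+CS .
\end{equation}
Write $\Delta=\Delta_1+\Delta_2$ with $\Delta_1=\min(\Delta,2h)$. Minimizing over $\xi\le\frac32h$ shows that $\xi(\xi-\frac32\Delta)\ge-\frac98h\Delta_1-\frac94h\Delta_2$. We substitute this into \eqref{eq:E} and eliminate $hB_2'$ by \eqref{eq:ode}:
\[
E\ge\Delta_1\big(A_2'+\tfrac34B_2-\tfrac{15}4B_1\big)+\Delta_2\big(\tfrac32B_2-\tfrac92B_1\big)+CS .
\]
By \eqref{eq:conseq}, $A_1'\ge-2+(2tj)'\ge-2$. Hence $B_2\ge-\frac{17}9$. Using $\frac12(1+s^2)\ge s$, we also get
\[
A_2'+\tfrac34B_2=\int_0^1\Big[\tfrac34B_1+\tfrac{1+s^2}2A_1'\Big](x_s)\,ds\ge-\frac{25}{12}+\frac{tj}h .
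\]
Therefore
\[
E\ge\frac53\Delta+j\Big[\Delta_1\Big(\frac th-\frac{15}4\Big)-\frac92\Delta_2+\frac S{2x}\Big]\ge j\Big[\Delta_1\Big(\frac th-\frac94\Big)-3\Delta_2+\frac S{2x}\Big],
\]
because $\frac53\ge\frac32j$. We now use Lemma~\ref{lem:tri} from the Appendix. If $\Delta\le2h$, the last bracket is nonnegative since $t/h\ge3$ and $S\ge0$. If $\Delta>2h$, it equals $\frac72x-2-3\Delta+S/(2x)$, which is nonnegative by the second inequality of that lemma.

For standard simplices, $\zeta=\xi=\Delta=S=0$. Since also $A_2(\frac34)=0$, the asserted equalities hold.

\paragraph{Step 4: The exponent of the continuation.}
Put $\gamma=\frac34\lambda/\beta\ge0$. By \eqref{eq:data},
\begin{equation}\label{eq:gamma}
1-J=\frac{25-2\gamma}9\,\beta .
\end{equation}
We claim that $\gamma\ge\frac12$. By \eqref{eq:B2}, $\lambda\ge\frac23\int s\,dj$, so \eqref{eq:beta} gives $\beta\le0.02+\frac12(J-1)+\frac{21}8\lambda$. If $\gamma<\frac12$, this implies $\beta\le0.02-\frac43\beta+\frac74\beta$, so $\beta<0.035$. Then $J>0.9$ by \eqref{eq:gamma}, contradicting \eqref{eq:betaJ}.

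For $x\ge\frac34$, we use the variables $\rho=\frac43x\ge1$ and $\zeta=e/\rho-1$, and we write $f=\omega\varphi_1$. Both sides of (b) will be sums of homogeneous functions of $x$ and the squared edge lengths. The function $\varphi_2$ will be a negative multiple of $\zeta$, so (c) follows from \eqref{eq:tet}.

In (a), $\zeta\in[-1,\frac12]$ and $x-R=\frac x3(1-2\zeta)$. The inequality reads
\[
\frac{Q+k\widetilde Q}{\omega^2}\le\frac g{2\omega},\qquad\text{where}\quad Q=f+(x-R)f',\quad\widetilde Q=-(x-R)f .
\]
The function $g/\omega$ is a positive multiple of $(1-\alpha)vx^{-3/2}-(v(x_0)-p)x^{-3/2}$, so it is increasing. Also, $\omega^{-2}$ is decreasing and $k\omega^{-2}$ is constant. It therefore suffices to find constants $Q_0,Q_1\ge0$ with
\begin{equation}\label{eq:suff}
Q\le Q_0,\qquad\widetilde Q\le Q_1,\qquad Q_0+\tfrac2{17}Q_1\le\bar g:=\tfrac12\omega(\tfrac34)g(\tfrac34).
\end{equation}
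From $G=2tA_1/\omega$ we get $\bar g=(1-\frac k4)A_1+\frac14A_1'\ge\frac{11}{51}\beta+\frac14A_1'$, all evaluated at $\frac34$. There are two lower bounds for $A_1'(\frac34)$. By \eqref{eq:ode} and \eqref{eq:A2}, $A_1'=3A_2'+\frac16A_2''\ge4\beta-\frac29\lambda$. By \eqref{eq:conseq} and \eqref{eq:jj}, $A_1'\ge2(J-1)+\frac{16}5J$. Thus
\begin{equation}\label{eq:gbar}
\bar g\ge\Big(\frac{62}{51}-\frac{2\gamma}{27}\Big)\beta,\qquad\bar g\ge\frac{11}{51}\beta+\frac{J-1}2+\frac45J .
\end{equation}

\paragraph{Step 5: The continuation when $\frac12\le\gamma\le10$.}
For a real number $a$, let $P_a(\zeta)=\frac19(2-(25-2a)\zeta)$, and consider the pair
\[
\Psi_a=(f,\varphi_2)=\rho^{1-a}\big(P_a(\zeta),-\zeta\big).
\]
Its slack in (b) is $\rho^{1-a}E_a$, where $E_a$ is the slack at $x=\frac34$ for the rescaled triangle. Its coefficients satisfy \eqref{eq:ode} at $x=\frac34$. So \eqref{eq:E} and $\xi\le\frac18$ give
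\[
E_a=\big(11-\tfrac23a\big)\Delta+\tfrac{16}9a\,\xi\big(\xi-\tfrac32\Delta\big)\ge(11-a)\Delta\qquad(a\ge0).
\]
Put $c_4=(15-\gamma)/11$ and $c_{15}=(\gamma-4)/11$. For $x>\frac34$, define
\[
(f,\varphi_2)=\beta\,(c_4\Psi_4+c_{15}\Psi_{15}).
\]
The function $\varphi_2$ is continuous at $\frac34$. By \eqref{eq:data} and \eqref{eq:gamma}, $f$ jumps down by $C(\frac34)\zeta^2$. We will use the identity
\begin{equation}\label{eq:mix}
c_4\rho^{-3}Z_4+c_{15}\rho^{-14}Z_{15}=\rho^{-14}(c_4Z_4+c_{15}Z_{15})+(\rho^{-3}-\rho^{-14})\,c_4Z_4 .
\end{equation}
With $Z_a=1$, it shows that $\varphi_2$ is a negative multiple of $\zeta$. With $Z_a=E_a$, it proves (b), because $c_4E_4+c_{15}E_{15}=E_\gamma$.

For $\Psi_a$ we have $Q=\rho^{1-a}H_a(\zeta)$, where $H_a=P_a+\frac13(1-2\zeta)\big((1-a)P_a-(1+\zeta)\,dP_a/d\zeta\big)$. Explicitly,
\[
27H_4=17-5\zeta-136\zeta^2,\qquad27H_{15}=-27+6\zeta+150\zeta^2 .
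\]
We claim that $c_4H_4$ and $c_4H_4+c_{15}H_{15}$ are at most $1.2-\frac{2\gamma}{27}$ on $[-1,\frac12]$. Everything is affine in $\gamma$, so it is enough to check $\gamma=\frac12$ and $\gamma=10$. There the bound exceeds $1.16$ and $0.45$, respectively. For $c_4H_4$, use $H_4<0.632$. For the sum, the two polynomials are
\[
\tfrac1{54}(62-17\zeta-454\zeta^2)<1.152,\qquad\tfrac1{27}(-7+\zeta+20\zeta^2)\le\tfrac49 .
\]
By \eqref{eq:mix}, we may take $Q_0=(1.2-\frac{2\gamma}{27})\beta$.

For $0\le a\le10$, we have $-\frac14(1-2\zeta)P_a\le\max_\zeta\frac1{36}(1-2\zeta)(25\zeta-2)<0.062$. Since $c_4<\frac43$, \eqref{eq:mix} allows us to take $Q_1=0.1\beta$. The first bound in \eqref{eq:gbar} now gives \eqref{eq:suff}.

\paragraph{Step 6: The continuation when $\gamma>10$.}
For $x>\frac34$, define
\[
(f,\varphi_2)=\rho^{1-\gamma}\big(P(\zeta),-\beta\zeta\big),\qquad P(\zeta)=\tfrac29\beta+(J-1)\zeta+\tfrac23J\zeta^2 .
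\]
The functions $f$, $\varphi_2$ and $\varphi_2'$ are continuous at $\frac34$. By homogeneity, (b) follows from Step~3 at $x=\frac34$.

By \eqref{eq:gamma}, $\beta\ge1.8(1-J)$, and then \eqref{eq:betaJ} gives $J>0.56$. Consider
\[
L(\zeta):=6P+(1+\zeta)\frac{dP}{d\zeta}=\frac43\beta-(1-J)(1+7\zeta)+\frac43J(4\zeta^2+\zeta).
\]
This is affine in $(J,\beta)$ and increasing in $\beta$, and $\beta\ge\max\{1.8(1-J),\,3.1J-1.7\}$. So it suffices to check the sign of $L$ at
\[
(J,\beta)=(0.56,\,0.79),\quad(\tfrac57,\,0.51),\quad(1.07,\,1.6).
\]
The minima over $\zeta$ exceed $0.15$, $0.3$ and $2$, respectively. Thus $L\ge0$. It follows that $(1+\zeta)^6P$ increases from zero, so $P\ge0$ for $\zeta\ge-1$. We may therefore take $Q_1=0$. Since $\gamma-1\ge9$,
\[
\rho^{\gamma-1}Q\le P-\tfrac13(1-2\zeta)(3P+L)\le2\zeta P\le\tfrac29\beta+\tfrac12(J-1)_++\tfrac16J=:Q_0 .
\]
Finally, $\beta<2$ by \eqref{eq:betaJ}, so the second bound in \eqref{eq:gbar} gives
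\[
\bar g-Q_0\ge-\frac\beta{153}+\frac{19}{30}J-\frac{(1-J)_+}2>0 .
\]
This proves \eqref{eq:suff}, and completes the proof of Lemma~\ref{lem:cert}. \qed

\appendix
\section{Appendix}

\subsection{An Inequality for Triangles}

\begin{lemma}\label{lem:tri}
Let $\frac23\le x\le\frac34$. For every triangle with $R\le x$, the quantity $S=\sum_iw_i(e(\tau_i)-1)^2$ satisfies
\[
S\ge0\qquad\text{and}\qquad S\ge6x\Delta-7x^2+4x .
\]
\end{lemma}

\begin{proof}
Let $\theta_1,\theta_2,\theta_3$ be the angles. Put $y_i=1+2\cos2\theta_i=\sin3\theta_i/\sin\theta_i$, $\Pi=y_1y_2y_3$ and $q=9\Delta/R$. Then $e(\tau_i)=\frac12R(3-y_i)$, and $w_i$ is proportional to $\sin2\theta_i$. By \eqref{eq:tri}, $\sum_iw_iy_i=q$. The identities
\[
y_i^2=2y_i+\frac{\sin6\theta_i}{\sin2\theta_i},\qquad\sum_i\sin2\theta_i=4\prod_i\sin\theta_i,\qquad\sum_i\sin6\theta_i=4\prod_i\sin3\theta_i
\]
give $\sum_iw_iy_i^2=2q+\Pi$. Hence
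\[
S=\big(\tfrac32R-1\big)^2+qR(1-R)+\tfrac14R^2\Pi .
\]
Take a similar triangle with vertices $z_1,z_2,z_3$ on the complex unit circle and $z_1z_2z_3=1$. Let $z=z_1+z_2+z_3$. Then $q=|z|^2$ and
\[
\Pi=\prod_{i<l}(z_i^2+z_iz_l+z_l^2)=|z|^4-z^3-\bar z^3\ge q^2-2q^{3/2}\ge\max\{-q,\,-2,\,2q-8\}.
\]
The first of these bounds gives $S\ge qR(1-\frac54R)\ge0$.

For the second inequality, it suffices to show that
\[
\Lambda:=qR\big(1-R-\tfrac23x\big)+\tfrac14R^2\max\{-2,2q-8\}+7x^2-4x\ge0 .
\]
For $q\ge4$, $\Lambda$ is increasing in $q$. So assume $q\le4$, and put $a=3x-2\ge0$. Then
\[
1-R-\tfrac23x\ge-\tfrac16R-\tfrac12a,\qquad\max\{-2,2q-8\}\ge\tfrac23q-4,\qquad7x^2-4x=x^2+2xa\ge R^2+2Ra .
\]
Consequently, $\Lambda\ge\frac12Ra(4-q)\ge0$.
\end{proof}

\subsection{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary \ref{cor:moment}]
Repeat points if necessary, so that there are 120 of them. By Theorem~\ref{main}, the 600-cell minimizes $\sigma\{z:\dist(z,Z)>r\}$ for every $r$, and uniquely so for $\pi/10<r<r_{120}$. Integrate against $df(r)$. The value $+\infty$ may be allowed for $f$.
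\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:poly}]
Given a polytope $P$, let $Z$ be its set of outer unit facet normals, and let $P_Z=\{y:\langle y,u\rangle\le1\text{ for all }u\in Z\}$. In polar coordinates,
\[
\vol_4(P_Z)=\frac{\pi^2}2\int\sec^4\dist(z,Z)\,d\sigma(z).
\]
If $P$ contains the unit ball, then $P\supset P_Z$. So Corollary~\ref{cor:moment} gives the second statement.

Minkowski's first inequality for the pair $P,P_Z$ states that
\[
\vol_3(\partial P)\ge4\vol_4(P)^{3/4}\vol_4(P_Z)^{1/4},
\]
with equality only if the two are homothetic; this is Lindel\"of's theorem \cite{Sch}. The first statement now follows from the second.

For the third statement, let $Z$ consist of the directions of the nonzero vertices. The support function at $z$ is at most $(\cos\dist(z,Z))_+$. Apply Corollary~\ref{cor:moment} with $f=-(\cos)_+$. In the case of equality, $Z$ is the vertex set of a 600-cell and all vertices have norm one.
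\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:EFR}]
Take the balls that meet a large cube, and enclose them in a slightly larger cube. A three-dimensional sphere of radius tending to infinity can be filled, up to a proportion $o(1)$, by disjoint images of this cube under maps of distortion $1+o(1)$. Transplant the centers by these maps, enlarge the radius by a factor $1+o(1)$, and apply Theorem~\ref{main}. After rescaling, $T_{\ell_N}$ converges to a regular Euclidean tetrahedron. By \eqref{eq:ell}, the density of its four sectors converges to that of the transplanted caps. Finally, let the cube grow and use the continuity of $s$.
\end{proof}

For both numerical values, the radius is smaller than the circumradius of a triangular face, so only pairwise overlaps occur. The 600-cell has 720 edges. If $r-\sin r\cos r=\pi/120$, then
\[
V_{120}(4)=1-\frac{720}\pi\Big[\frac\pi{120}-\frac\pi{10}+\frac12\sin\frac\pi5-\tan\frac\pi{10}\Big(\sin^2r-\sin^2\frac\pi{10}\Big)\Big]=0.936\ldots,
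\]
which is \eqref{eq:V}. With $\theta=\arccos\frac13$ and $u^3=\sqrt2\,(3\theta-\pi)$,
\[
s(1)=1-\frac{6\theta}{3\theta-\pi}\cdot\frac{(1-u)^2(2+u)}4=0.9379\ldots .
\]

\end{document}
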